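\documentclass[11pt]{article}
\usepackage[a4paper, margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage{pgfplots}
\pgfplotsset{compat=1.18}
\usepackage{hyperref}

\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{corollary}[definition]{Corollary}
\newtheorem{prop}[definition]{Proposition}
\newtheorem{claim}{Claim}
\renewcommand{\algorithmicrequire}{\textbf{Input:}}
\renewcommand{\algorithmicensure}{\textbf{Output:}}

\begin{document}

\title{The Worst-Case Trade-Off Between Size\\ and Minimax Almost-Stability}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Under strict preferences, call a matching \emph{$k$-almost-stable} if no agent belongs to more than $k$ blocking pairs. Glitzner and Manlove, who introduced this minimax measure, showed that a maximum-cardinality matching of a {\sc Stable Marriage} instance with incomplete lists may need $k$ to be linear in the number of agents. In their example, however, giving up a single pair restores stability. We ask how large a matching can be guaranteed for a given $k$.

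For {\sc Stable Marriage} instances whose maximum matchings have $N$ pairs, we show that the best guarantee is, up to rounding, $N/2$ for $k\leq N/4$, then $2k$ for $N/4\leq k\leq N/3$, and $(N+k)/2$ for $N/3\leq k\leq N$. For {\sc Stable Marriage} instances with lists of length at most $d>k$, the best guaranteed fraction of a maximum matching is $\max\{1/2,k/d\}$ up to an additive $O(\sqrt{\log d/d})$. In particular, we construct instances in which a stable matching has half the maximum size and no budget $k<d/2$ gains even one more pair. The estimate in terms of $d$ also holds for {\sc Stable Roommates} when $k\geq\lceil d/2\rceil$. Finally, if the acceptability graph is $\alpha$-degenerate and $k\geq2\alpha$, then in both models the worst-case fraction lost is $\Theta(\alpha/k)$, however long the lists are. All guarantees are attained in polynomial or expected polynomial time.
\end{abstract}

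\section{Introduction}

\subsection{Motivation}

Every instance of {\sc Stable Marriage} with incomplete lists ({\sc smi}) has a stable matching \cite{GS62}, and all of its stable matchings have the same size \cite{GS85}. This size can be as small as half that of a maximum matching. A designer who wants to match more agents must therefore accept some blocking pairs, and would like to know how many additional pairs a given amount of instability will buy.

Glitzner and Manlove \cite{GM26} recently proposed measuring instability by the largest number of blocking pairs that contain any one agent. They bounded this quantity in two situations. When the matching must have maximum cardinality, they showed that it is $\Theta(n)$ in the worst case for {\sc smi} instances with $n$ agents \cite[Theorem 3.7]{GM26}. When size is ignored, they showed that it can be kept to $\lceil d/2\rceil$ for lists of length at most $d$, even in {\sc Stable Roommates} with incomplete lists ({\sc sri}) \cite[Theorem 6.2]{GM26}.

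These results leave room for a very favourable trade-off. In the instances behind the $\Theta(n)$ bound, a stable matching is only one pair short of maximum. With a budget of $k$ blocking pairs per agent, those instances force a loss of only a $1/(k+2)$ fraction of the pairs. The usual example of a small stable matching points the same way. It is a path on four agents in which the middle two prefer each other, and there a single blocking pair doubles the size. One might hope that a moderate budget always secures nearly a maximum matching, or at least noticeably more than half of one. We show that this is false, and we determine what can be guaranteed instead.

\subsection{Our Contributions}

Our central example is an {\sc smi} instance with $4m$ agents and lists of length at most $m+1$. It has a perfect matching, and its stable matchings have $m$ pairs. Every matching $M$ with more than $m$ pairs puts some agent in at least $|M|/2$ blocking pairs. Thus the very first additional pair already costs some agent more than $m/2$ blocking pairs.

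This example and a simpler one turn out to describe the worst case completely. Among {\sc smi} instances whose maximum matchings have $N$ pairs, the largest size that can be guaranteed with at most $k$ blocking pairs per agent is, up to rounding,
\begin{equation}\label{eq:frontier}
\begin{cases}
N/2 & \text{if } 0\leq k\leq N/4,\\
2k & \text{if } N/4\leq k\leq N/3,\\
(N+k)/2 & \text{if } N/3\leq k\leq N
\end{cases}
\end{equation}
(Theorem \ref{thm:N}). The algorithm that attains this has a stronger property: at most $k$ agents on each side are in any blocking pair at all.

For {\sc smi} instances with lists of length at most $d>k$, the fraction of a maximum matching that can be guaranteed is $\max\{1/2,k/d\}$ up to an additive $O(\sqrt{\log d/d})$, and it is exactly $1/2$ for $k<d/2$ (Theorem \ref{thm:d}). The estimate extends to {\sc sri} when $k\geq\lceil d/2\rceil$. It shows that no size guarantee better than $1/2+O(1/d)$ can be added to the $\lceil d/2\rceil$ bound of \cite{GM26}. Figure \ref{fig:frontier} displays both trade-offs.

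The instances that force a large loss are dense, and this is necessary. Every {\sc sri} instance with an $\alpha$-degenerate acceptability graph has a matching with at most $2\alpha-1$ blocking pairs per agent. For $k\geq2\alpha$, the worst-case fraction of pairs lost on such instances is $\Theta(\alpha/k)$ (Theorem \ref{thm:alpha}).

\begin{figure}[tbh]
\centering
\begin{tikzpicture}
\begin{axis}[width=7cm,height=4.8cm,xmin=0,xmax=1,ymin=0.4,ymax=1.03,
xtick={0,0.25,0.3333,1},xticklabels={$0$,$\frac14$,$\frac13$,$1$},
ytick={0.5,0.6667,1},yticklabels={$\frac12$,$\frac23$,$1$},xlabel={$k/N$},grid=major]
\addplot[very thick,blue] coordinates {(0,0.5) (0.25,0.5) (0.3333,0.6667) (1,1)};
\end{axis}
\end{tikzpicture}\qquad
\begin{tikzpicture}
\begin{axis}[width=7cm,height=4.8cm,xmin=0,xmax=1,ymin=0.4,ymax=1.03,
xtick={0,0.5,1},xticklabels={$0$,$\frac12$,$1$},
ytick={0.5,1},yticklabels={$\frac12$,$1$},xlabel={$k/d$},grid=major]
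\addplot[very thick,blue] coordinates {(0,0.5) (0.5,0.5) (1,1)};
\end{axis}
\end{tikzpicture}
\caption{The fraction of a maximum matching that can be guaranteed in {\sc smi} with at most $k$ blocking pairs per agent, as $N\to\infty$ (left) and as $d\to\infty$ (right).}
\label{fig:frontier}
\end{figure}

\subsection{Structure of the Paper}

Section \ref{sec:background} fixes notation and reviews earlier work. Section \ref{sec:lower} contains the two constructions. Sections \ref{sec:N}, \ref{sec:d} and \ref{sec:alpha} give the corresponding algorithms in terms of the maximum matching size, the list length and the degeneracy, respectively. Section \ref{sec:conclusion} collects the results in a table and lists open questions.

\section{Background}\label{sec:background}

\subsection{Formal Definitions}

\begin{definition}[Instances]
An {\sc sri} instance $I=(A,\succ)$ consists of a graph on a set $A$ of agents, called the \emph{acceptability graph}, and a strict order $\succ_v$ on the neighbours of each agent $v$, called the \emph{list} of $v$. It is an {\sc smi} instance if the graph is bipartite, and we then call its sides $L$ and $R$. For $B\subseteq A$, the sub-instance induced by $B$ is denoted by $I[B]$.
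\end{definition}

\begin{definition}[Matchings]
A \emph{matching} $M$ is a set of disjoint edges, which we also call \emph{pairs}. We write $M(v)$ for the partner of $v$, with $M(v)=v$ if $v$ is unmatched, and $V(M)$ for the set of matched agents. Every agent prefers any neighbour to being unmatched. The largest size of a matching of $I$ is denoted by $\nu(I)$, and we assume that $\nu(I)\geq1$.
\end{definition}

\begin{definition}[Almost-Stability]
An edge $\{u,v\}$ is a \emph{blocking pair} of $M$ if $v\succ_uM(u)$ and $u\succ_vM(v)$. The set of blocking pairs that contain $v$ is $bp_v(M)$, and $v$ is a \emph{blocking agent} if this set is non-empty. For an integer $k\geq0$, the matching $M$ is \emph{$k$-almost-stable} if $|bp_v(M)|\leq k$ for all $v\in A$. It is \emph{stable} if it has no blocking pair.
\end{definition}

\begin{definition}[Guarantees]
Let $\sigma_k(I)$ be the largest size of a $k$-almost-stable matching of $I$, provided that one exists. We define
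\begin{align*}
f(N,k)&=\min\{\sigma_k(I): I\text{ is an {\sc smi} instance with }\nu(I)=N\},\\
g(d,k)&=\inf\{\sigma_k(I)/\nu(I): I\text{ is an {\sc smi} instance with lists of length at most }d\}.
\end{align*}
\end{definition}

A stable matching is maximal, so $f(N,k)\geq\lceil N/2\rceil$ and $g(d,k)\geq1/2$.

We will also use bipartite instances with parallel edges. Here each agent strictly ranks its incident edges, and an edge blocks a matching if both ends prefer it to their current situation. The Gale--Shapley algorithm, with proposals made along edges, still finds a stable matching. The following lemma collects standard comparisons between stable matchings (see, e.g., \cite{GS85}). We include a proof that allows parallel edges.

\begin{lemma}\label{lem:compare}
Let $S$ and $S'$ be stable matchings of bipartite instances $J$ and $J'$, respectively, where parallel edges are allowed.
\begin{enumerate}
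\item[(a)] If $J'$ arises from $J$ by deleting one edge, then $|S|$ and $|S'|$ differ by at most one.
\item[(b)] If $J'$ arises from $J$ by deleting agents, then $|S|\geq|S'|$.
\item[(c)] If $J'$ arises from $J$ by deleting one agent $b\in R$, then $V(S)\cap L$ consists of $V(S')\cap L$ and at most one further agent.
\end{enumerate}
\end{lemma}
\begin{proof}
The edges of $S\triangle S'$ form alternating paths and even cycles. On a path component, let every agent point to the incident path edge that it likes best. There are more agents than edges, so both ends of some edge point to it. This edge blocks whichever of $S$ and $S'$ does not contain it. As $S$ is stable in $J$ and $S'$ is stable in $J'$, the edge belongs to $S$ and is absent from $J'$.

In (a), every path therefore contains the deleted edge, so there is at most one path. In (b), every path contains a deleted agent. This agent is unmatched in $S'$, so the path starts there with an edge of $S$, and it has at least as many edges of $S$ as of $S'$. In (c), there is at most one path, and it starts at $b$ with an edge of $S$. If its other end lies in $L$, then that agent is matched in $S$ and unmatched in $S'$. No other agent of $L$ changes status.
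\end{proof}

\subsection{Related Work}

Bir\'o, Manlove and Mittal \cite{BMM10} studied maximum-cardinality matchings with the fewest blocking pairs or blocking agents and proved strong inapproximability results. Hamada, Iwama and Miyazaki \cite{HIM09} strengthened the bound for blocking pairs under short lists, and Gupta et al.\ \cite{GJRSZ20} examined the parametrised complexity of exceeding the stable size with few blocking pairs. Bertsimas and Gao \cite{BG25} report experiments in which relaxing stability matches more students.

The closest work to ours is that of Glitzner and Manlove \cite{GM26}. Besides the bounds quoted above, they proved that it is {\sf NP-complete} to decide whether an {\sc smi} instance has a $1$-almost-stable perfect matching, so computing $\sigma_1(I)$ is {\sf NP-hard}. Glitzner, Kwanashie and Manlove \cite{GKM26} proved the same for perfect matchings in which a prescribed set of agents must not block. In Section \ref{sec:N} we are free to choose that set. Ishida \cite{Ish26} studies a different extremal question, namely how small the \emph{largest} number of blocking pairs of a matching can be made by the choice of preferences. We know of no earlier determination of $f$ or $g$.

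Kavitha \cite{Kav14} established a trade-off of a similar kind between size and popularity. In particular, she showed that a largest popular matching has at least two thirds of the maximum size.

Several of our tools are borrowed. Cyclic preferences go back to Gale and Shapley \cite{GS62}, and our second construction generalises \cite[Proposition 3.6]{GM26}. The two-tier preferences in Section \ref{sec:N} come from the algorithms of Kir\'aly \cite{Kir11} and Kavitha \cite{Kav14} and from the dominant matchings of Cseh and Kavitha \cite{CK18}. A third, intermediate copy of an edge appears in work of Yokoi \cite{Yok21}. Section \ref{sec:d} builds on the idea from \cite{GM26} of running the Gale--Shapley algorithm across a cut. Section \ref{sec:alpha} resembles Solomon's bounded-degree matching sparsifiers for sparse graphs \cite{Sol18}, which do not involve preferences.

\section{Lower Bounds on the Instability of Large Matchings}\label{sec:lower}

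\subsection{Cores and Private Partners}

Both constructions start from a \emph{core}, which is an {\sc smi} instance on the complete bipartite graph $K_{x,y}$. To each core agent $v$ we attach a \emph{private partner}, who is acceptable only to $v$ and whom $v$ ranks last. The resulting instance has a perfect matching of size $x+y$.

Given a matching $M$, a \emph{core pair} is a pair of $M$ that consists of two core agents. A core agent is \emph{exposed} if it is in no core pair. An exposed agent prefers every core agent on the other side to its situation in $M$. In particular, any two exposed agents on opposite sides form a blocking pair. If $M$ has $c$ core pairs, then there are $x+y-2c$ exposed agents, and each remaining pair of $M$ contains one of them. Hence
\begin{equation}\label{eq:size}
|M|\leq x+y-c.
\end{equation}

\subsection{Cyclic Cores}

For $m\geq1$, place agents $0,1,\dots,2m-1$ clockwise on a circle, with the even agents in $L$ and the odd agents in $R$. Each agent ranks the other side in the order in which it is met when walking clockwise, followed by a private partner:
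\[
i:\quad i+1\quad i+3\quad\cdots\quad i+2m-1\quad p_i \qquad\text{(addition modulo $2m$)}.
\]
We denote this instance by $C_m$. It has $\nu(C_m)=2m$ and lists of length at most $m+1$. A stable matching leaves no core agent exposed, so it has $m$ pairs.

\begin{theorem}\label{thm:cyclic}
Let $M$ be a matching of $C_m$ with $|M|>m$. Then some core agent forms at least $|M|/2$ blocking pairs with other core agents. Consequently, $\sigma_k(C_m)\leq\max\{m,2k\}$.
\end{theorem}
\begin{proof}
Let $M$ have $c$ core pairs, so that each side has $u=m-c$ exposed agents. By \eqref{eq:size},
\[
m<|M|\leq2m-c=2u+c,
\]
and so $u\geq1$. As both sides contain exposed agents, there is an exposed agent $a\in L$ such that the next exposed agent clockwise, say $b$, lies in $R$. Let $Z$ be the set of agents strictly between $a$ and $b$ on the clockwise arc from $a$ to $b$. The sides alternate around the circle, so $|Z\cap L|=|Z\cap R|$. By the choice of $a$ and $b$, every agent of $Z$ is in a core pair.

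Consider a core pair $\{v,w\}$ with $v\in L$ and $w\in R$. Then $\{v,b\}$ blocks $M$ exactly when $b$ lies on the clockwise arc from $v$ to $w$. Likewise, $\{a,w\}$ blocks $M$ exactly when $a$ lies on the clockwise arc from $w$ to $v$. There are three cases.
\begin{enumerate}
\item Both or neither of $v,w$ lie in $Z$. Then $a$ and $b$ lie on the same arc between $v$ and $w$, so exactly one of $\{v,b\}$ and $\{a,w\}$ blocks.
\item Only $v$ lies in $Z$. The clockwise order is $a,v,b,w$, so both of them block.
\item Only $w$ lies in $Z$. The clockwise order is $a,w,b,v$, so neither of them blocks.
\end{enumerate}
Since $Z$ is covered by core pairs and meets the two sides equally, Cases 2 and 3 occur equally often. Hence $a$ and $b$ together form exactly $c$ blocking pairs with members of core pairs. Each of them also blocks with the $u$ exposed agents on the other side. Their numbers of blocking pairs within the core therefore sum to $2u+c\geq|M|$, and one of these numbers is at least $|M|/2$.
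\end{proof}

\subsection{Unbalanced Cores}

For $0\leq x\leq y$ with $y\geq1$, let $U_{x,y}$ be obtained by attaching private partners to a core on $K_{x,y}$ with arbitrary preferences. The case $x=1$ is the instance of \cite[Proposition 3.6]{GM26}.

\begin{prop}\label{prop:unbalanced}
For every $k\geq0$, we have $\sigma_k(U_{x,y})\leq\max\{y,x+k\}$.
\end{prop}
\begin{proof}
Let $M$ be a $k$-almost-stable matching with $c$ core pairs. If $c=x$, then $|M|\leq y$ by \eqref{eq:size}. Otherwise, some core agent on the side of size $x$ is exposed, and it blocks with all $y-c$ exposed agents on the other side. Thus $y-c\leq k$, and \eqref{eq:size} gives $|M|\leq x+k$.
\end{proof}

\begin{corollary}\label{cor:N}
For $N\geq1$ and $0\leq k\leq N$, we have $f(N,k)\leq\max\{\lceil N/2\rceil,\min\{2k,\lceil(N+k)/2\rceil\}\}$.
\end{corollary}
\begin{proof}
Take $C_m$ with $m=\lceil N/2\rceil$, and delete one private partner if $N$ is odd. The maximum matching size is then $N$. Theorem \ref{thm:cyclic} still applies, because it counts only blocking pairs within the core. Hence $f(N,k)\leq\max\{\lceil N/2\rceil,2k\}$.

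Next, let $x=\lfloor(N-k)/2\rfloor$ and $y=\lceil(N+k)/2\rceil$. Then $x+y=N$ and $x+k\leq y$, so Proposition \ref{prop:unbalanced} gives $f(N,k)\leq\lceil(N+k)/2\rceil$. The minimum of the two bounds is the stated expression.
\end{proof}

\section{The Trade-Off for a Given Maximum Matching Size}\label{sec:N}

We now show that no {\sc smi} instance is worse than these two constructions, apart from rounding. The plan is to confine all blocking pairs to $k$ agents on each side.

Call an agent \emph{safe} in a matching $S$ if it is matched in $S$ and forms no blocking pair with another agent of $V(S)$. Safety does not depend on the agents outside $V(S)$, and it is preserved when other pairs are removed from $S$. In Section \ref{sec:safe} we find a large matching with many safe agents on both sides. In Section \ref{sec:extend} we deal with the agents that it leaves out.

\subsection{Finding Safe Agents on Both Sides}\label{sec:safe}

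In this subsection, $I$ is an {\sc smi} instance with a perfect matching $M^*$ of size $N$.

For $F\subseteq M^*$ we define an instance $I_F$ with parallel edges. Each edge $\{u,v\}$ of $I$ is replaced by two \emph{arcs}, $u\to v$ and $v\to u$. Each pair of $F$ additionally receives an \emph{undirected copy}. An agent $v$ ranks its edges in three tiers, from best to worst:
\begin{enumerate}
\item the arcs entering $v$, in the order that $\succ_v$ gives to their tails;
\item the undirected copy at $v$, if there is one;
\item the arcs leaving $v$, in the order that $\succ_v$ gives to their heads.
\end{enumerate}
A matching $S$ of $I_F$ yields a matching of $I$ by forgetting directions, and we use the same name for both. Let $S_L$ and $S_R$ be the sets of arcs of $S$ whose tails lie in $L$ and in $R$, respectively. An agent is \emph{active} in $S$ if it is unmatched or is the tail of an arc of $S$.

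Algorithm \ref{alg:safe} has two phases. The first removes the undirected copies one by one. We will see that each pair lost in this way is paid for by a safe agent on both sides. If the copies run out while one side still has too few safe agents, the second phase lets further agents of that side propose, one at a time.

\begin{algorithm}[tbh]
\begin{algorithmic}[1]
\Require an {\sc smi} instance $I$, a perfect matching $M^*$ of size $N$, and an integer $0\leq t\leq N/3$
\Ensure a matching of $I$ and two disjoint subsets of it
\State $F\gets M^*$; \ $S\gets$ the undirected copies of the pairs of $M^*$
\While{$|S|>N-t$ and $F\neq\varnothing$} \Comment{First phase}
  \State remove any one pair from $F$; \ $S\gets{\sf GaleShapley}(I_F)$
\EndWhile
\If{$|S_L|\geq t$ and $|S_R|\geq t$}
  \State \Return $(S,S_L,S_R)$ \label{line:first}
\EndIf
\State exchange the names of the sides, if necessary, so that $|S_R|<t$
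\State $Q\gets$ the agents of $R$ that are active in $S$; \ $T\gets S_R$
\While{$|T|<t$} \Comment{Second phase}
  \If{some $b\in R\setminus Q$ has $S(b)\in V(T)$}
    \State add $b$ to $Q$
  \Else
    \State add any one agent of $R\setminus Q$ to $Q$
  \EndIf
  \State $T\gets{\sf GaleShapley}(I[L\cup Q])$
\EndWhile
\State $K\gets\{\{S(b),b\}: b\in R\setminus Q\text{ and }S(b)\notin V(T)\}$
\State \Return $(K\cup T,K,T)$
\end{algorithmic}
\caption{A large matching with $t$ safe agents on each side}
\label{alg:safe}
\end{algorithm}

\begin{prop}\label{prop:safe}
For every integer $0\leq t\leq N/3$, Algorithm \ref{alg:safe} runs in polynomial time and returns a matching of size at least $N-t$, together with two disjoint subsets of at least $t$ pairs each. In one subset all agents from $L$ are safe in the returned matching, and in the other all agents from $R$ are.
\end{prop}
\begin{proof}
We begin with the properties of the instances $I_F$.

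\begin{claim}\label{claim:active}
Let $S$ be a stable matching of $I_F$. If $u$ is active and $v\succ_uS(u)$, then $S$ contains an arc $w\to v$ with $w\succ_vu$. Consequently, no active agent is in a blocking pair of $S$ in $I$, and
\[
|S_L|\geq N-|S|\qquad\text{and}\qquad|S_R|\geq N-|S|.
\]
\end{claim}
\begin{proof}[Proof of Claim \ref{claim:active}]
\renewcommand{\qedsymbol}{$\blacksquare$}
Agent $u$ prefers the arc $u\to v$ to its situation in $S$. By stability, $v$ holds an edge that it prefers to this arc. The only such edges are the arcs $w\to v$ with $w\succ_vu$. In particular, $\{u,v\}$ does not block $S$ in $I$.

Exactly $N-|S|$ agents $u\in L$ are unmatched in $S$. For each of them, taking $v=M^*(u)$ shows that $M^*(u)$ is the head of an arc of $S_L$. These heads are distinct, so $|S_L|\geq N-|S|$. The bound on $|S_R|$ is symmetric.
\end{proof}

The initial matching $S$ is stable in $I_{M^*}$, because the tail of every arc prefers its undirected copy to that arc. By Lemma \ref{lem:compare}(a), each iteration of the first phase changes $|S|$ by at most one. Hence $|S|\geq N-t$ when this phase ends. If the algorithm returns in line \ref{line:first}, then the output is as required, since the tails of arcs are safe by Claim \ref{claim:active}.

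Suppose that it does not return there. Then $|S|>N-t$ by Claim \ref{claim:active}, so the first phase ended with $F=\varnothing$. Thus $S$ consists only of arcs, and we may assume that $|S_R|<t$. The matching $S$ is fixed from now on. Every agent $b\in R\setminus Q$ is the head of an arc of $S_L$, so $S(b)$ is an active agent of $L$. We call $b\in R\setminus Q$ \emph{displaced} if $S(b)\in V(T)$.

\begin{claim}\label{claim:second}
The following hold before and after every iteration of the second phase:
\begin{enumerate}
\item[(i)] $T$ is a stable matching of $I[L\cup Q]$;
\item[(ii)] $|Q|\leq2|T|$;
\item[(iii)] at most one agent is displaced.
\end{enumerate}
Moreover, each iteration increases $|T|$ by zero or one.
\end{claim}
\begin{proof}[Proof of Claim \ref{claim:second}]
\renewcommand{\qedsymbol}{$\blacksquare$}
Initially $T=S_R$. If $b\in Q$ prefers $a$ to $S(b)$, then by Claim \ref{claim:active} agent $a$ is matched in $S_R$ to someone it prefers to $b$. Thus (i) holds at the start, and afterwards it holds by construction.

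If $b\in Q$ is unmatched in $T$, then $M^*(b)$ is matched in $T$ by (i). Hence at most $|T|$ agents of $Q$ are unmatched. Exactly $|T|$ are matched, which gives (ii).

Initially no agent is displaced, since $S$ is a matching. In each iteration the displaced agent, if there is one, joins $Q$. By Lemma \ref{lem:compare}(c), the set $V(T)\cap L$ then loses no agent and gains at most one. A gained agent displaces at most its own partner in $S$. This proves (iii) and the last statement.
\end{proof}

While $|T|<t$, we have $|Q|\leq2t-2<N$ by (ii), so there is an agent to add. The set $Q$ grows in every iteration, so the phase ends. It performs at least one iteration, and therefore ends with $|T|=t$ and $|Q|\leq2t-1$. By (iii),
\[
|K|\geq N-(2t-1)-1=N-2t\geq t.
\]
The pairs of $K$ avoid both $Q$ and $V(T)\cap L$. Hence $K\cup T$ is a matching, and its size is at least $N-t$.

It remains to check safety in $K\cup T$. If $b\in Q$ prefers $a$ to $T(b)$, then by (i) agent $a$ is matched in $T$ to someone it prefers to $b$. So no agent of $Q$ blocks $K\cup T$, and the agents of $V(T)\cap R$ are safe. Now suppose that $a\in V(K)\cap L$ blocks with a matched agent $b$. Then $b\notin Q$, so $b\in V(K)$. Both agents have the same partners as in $S$, so $\{a,b\}$ blocks $S$. This contradicts Claim \ref{claim:active}, because $a$ is active in $S$.

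Each phase calls the Gale--Shapley algorithm at most $N$ times, so the running time is polynomial.
\end{proof}

\subsection{From Safe Agents to Almost-Stable Matchings}\label{sec:extend}

\begin{theorem}\label{thm:N}
For all integers $N\geq1$ and $0\leq k\leq N$,
\[
\max\left\{\left\lceil\tfrac N2\right\rceil,\ \min\left\{2k,\left\lfloor\tfrac{N+k}2\right\rfloor\right\}\right\}
\ \leq\ f(N,k)\ \leq\
\max\left\{\left\lceil\tfrac N2\right\rceil,\ \min\left\{2k,\left\lceil\tfrac{N+k}2\right\rceil\right\}\right\}.
\]
Furthermore, given an {\sc smi} instance $I$ with $\nu(I)=N$, we can find in polynomial time a matching whose size is at least the left-hand expression and which has at most $k$ blocking agents on each side.
\end{theorem}
\begin{proof}
The right-hand inequality is Corollary \ref{cor:N}. A matching with at most $k$ blocking agents on each side is $k$-almost-stable, so it suffices to prove the last statement. A stable matching has at least $\lceil N/2\rceil$ pairs and no blocking agents. It remains to reach size
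\[
\min\{2k,\lfloor(N+k)/2\rfloor\}=k+t,\qquad\text{where }t=\min\{k,\lfloor(N-k)/2\rfloor\}.
\]
Note that $2t\leq k+t\leq N-t$, and in particular $t\leq N/3$.

Let $M^*$ be a maximum matching of $I$, and apply Proposition \ref{prop:safe} to $I[V(M^*)]$. From the resulting matching, select $t$ pairs from each of the two subsets and any $k-t$ further pairs. This gives a matching $S'$ of size $k+t$ with $t$ designated safe agents on each side. Let $D$ consist of the other agents of $V(S')$, so that $D$ has $k$ agents on each side.

Obtain $I'$ from $I$ by deleting every edge that has both ends in $D$ and does not belong to $S'$. Any blocking pair of $S'$ inside $V(S')$ has both ends in $D$, and so has been deleted. Hence $S'$ is stable in $I'[V(S')]$. Now let $M$ be a stable matching of the whole instance $I'$. By Lemma \ref{lem:compare}(b), $|M|\geq|S'|=k+t$. Every blocking pair of $M$ in $I$ is a deleted edge, so all blocking agents of $M$ lie in $D$.
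\end{proof}

The two bounds coincide when $k\leq N/3$ or $N+k$ is even. In every case, $f(N,k)$ is within $1/2$ of the value in \eqref{eq:frontier}. The theorem also shows that, in the worst case, limiting the number of blocking \emph{agents} on each side to $k$ costs at most one pair more than limiting the number of blocking \emph{pairs} at each agent to $k$.

\section{The Trade-Off for Bounded Preference Lists}\label{sec:d}

Theorem \ref{thm:N} says little about large markets with short lists, where any relevant $k$ is far below $N$. For these we adapt the approximation algorithm of Glitzner and Manlove \cite{GM26}, which computes a stable matching across a locally maximum cut. We instead use a cut that separates no pair of a fixed maximum matching and leaves few of its pairs on one side.

\begin{lemma}\label{lem:cut}
Let $M^*$ be a maximum matching of an {\sc sri} instance $I=(A,\succ)$. Let $X\subseteq A$ contain both agents of $j$ pairs of $M^*$, and no agent of the other pairs. Then we can find in polynomial time a matching $M$ with $|M|\geq\nu(I)-j$ that has no blocking pair between $X$ and $A\setminus X$.
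\end{lemma}
\begin{proof}
Let $S$ be a stable matching of the {\sc smi} instance formed by the edges between $X$ and $A\setminus X$. Obtain $M$ by adding all pairs of $M^*$ that are disjoint from $V(S)$. No agent is worse off in $M$ than in $S$, so no edge of the cut blocks $M$. Each pair of $S$ has exactly one agent outside $X$. Hence $S$ meets at most $|S|$ of the $\nu(I)-j$ pairs of $M^*$ outside $X$, and $|M|\geq|S|+(\nu(I)-j-|S|)$.
\end{proof}

To choose $X$ we need two known results. Hoeffding's inequality \cite{Hoe63} states that if $Y$ is a sum of independent variables with ranges $[0,c_i]$, then $\Pr(|Y-\mathbb EY|\geq\lambda)\leq2\exp(-2\lambda^2/\sum_ic_i^2)$ for all $\lambda>0$.

The second result is the Lov\'asz Local Lemma in the algorithmic form of Moser and Tardos \cite{MT10}. Suppose that finitely many events are determined by independent random variables. Suppose also that each event has probability at most $p$ and shares variables with at most $D\geq1$ other events, where $ep(D+1)\leq1$. Then repeatedly resampling the variables of an event that occurs reaches an outcome in which no event occurs. The expected number of resamplings is at most the number of events.

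\begin{theorem}\label{thm:d}
Let $d\geq2$ and $0\leq k\leq d-1$ be integers, and let $\Delta=\lceil3\sqrt{d\ln d}\,\rceil$. Then
\[
\max\left\{\frac12,\frac{k-\Delta}{d}\right\}\ \leq\ g(d,k)\ \leq\ \max\left\{\frac12,\frac k{d-1}\right\}.
\]
If $k\geq\lceil d/2\rceil$, the same bounds hold with {\sc sri} in place of {\sc smi}. In both cases, a $k$-almost-stable matching that attains the left-hand fraction can be found in expected time polynomial in $|A|$ and $d$.
\end{theorem}
\begin{proof}
The right-hand inequality follows by applying Theorem \ref{thm:cyclic} to $C_{d-1}$, which is also an {\sc sri} instance.

In {\sc smi}, a stable matching attains the fraction $1/2$. In {\sc sri}, a $\lceil d/2\rceil$-almost-stable matching can be found in polynomial time by \cite[Theorem 6.2]{GM26}. Extending it to a maximal matching creates no new blocking pair and attains $1/2$. We may therefore assume that $k>d/2+\Delta$ and work with an arbitrary {\sc sri} instance $I$ whose lists have length at most $d$. Put $w=d-k+\Delta$, so that $1\leq w<d/2$.

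Fix a maximum matching $M^*$. Its pairs and the single agents that it leaves unmatched partition $A$ into \emph{units}. Give each unit an independent, uniformly random label in $\mathbb Z_d$. For $i\in\mathbb Z_d$, let $X_i$ be the union of the units with labels in $\{i,\dots,i+w-1\}$. For an agent $v$ with $d_v\leq d$ neighbours, let $Y_{v,i}$ be the number of its neighbours in $X_i$.

\begin{claim}\label{claim:labels}
In expected polynomial time we can find labels such that $|Y_{v,i}-wd_v/d|<\Delta$ for all $v$ and $i$.
\end{claim}
\begin{proof}[Proof of Claim \ref{claim:labels}]
\renewcommand{\qedsymbol}{$\blacksquare$}
Let $B_v$ be the event that the inequality fails for $v$ and some $i$. We may assume that $d_v\geq1$. The variable $Y_{v,i}$ has mean $wd_v/d$, and it is a sum of independent contributions from the units. A unit contains at most two neighbours of $v$, so the squares of the ranges sum to at most $2d$. By Hoeffding's inequality and a union bound over $i$,
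\[
\Pr(B_v)\leq2d\exp(-\Delta^2/d)\leq2d^{-8}.
\]
The event $B_v$ depends on at most $d$ labels, and each label affects at most $2d$ events. Thus $B_v$ shares labels with at most $2d^2-1$ other events. Since $e\cdot2d^{-8}\cdot2d^2=4ed^{-6}<1$, the Local Lemma applies.
\end{proof}

Fix such labels. Each pair of $M^*$ lies in exactly $w$ of the $d$ sets $X_i$, so one of these sets, say $X$, contains at most $w\nu(I)/d$ pairs of $M^*$. Lemma \ref{lem:cut} gives a matching $M$ with
\[
|M|\geq\left(1-\frac wd\right)\nu(I)=\frac{k-\Delta}d\,\nu(I),
\]
in which agents block only with neighbours on their own side of the cut. An agent in $X$ has fewer than $w+\Delta=d-k+2\Delta<k$ such neighbours. An agent outside $X$ has fewer than $(1-w/d)d_v+\Delta\leq d-w+\Delta=k$. Hence $M$ is $k$-almost-stable.
\end{proof}

\section{The Trade-Off for Sparse Acceptability Graphs}\label{sec:alpha}

An instance is \emph{$\alpha$-degenerate} if its agents can be ordered so that each has at most $\alpha$ later neighbours. This allows arbitrarily long lists. For example, an {\sc smi} instance is $\alpha$-degenerate whenever the lists on one side have length at most $\alpha$. On such instances, we shorten the long lists and then make sure that their owners are matched.

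\begin{theorem}\label{thm:alpha}
Let $\alpha\geq1$ and $k\geq2\alpha-1$ be integers. Every $\alpha$-degenerate {\sc sri} instance $I$ has a $k$-almost-stable matching of size at least
\[
\left(1-\frac{2\alpha}{k-\alpha+1}\right)\nu(I),
\]
and one can be found in polynomial time. Conversely, some $\alpha$-degenerate {\sc smi} instance $I$ has
\[
\sigma_k(I)\leq\left(1-\frac{\alpha}{k+2\alpha}\right)\nu(I).
\]
In particular, for $k\geq2\alpha$ the worst-case fraction lost lies between $\alpha/(2k)$ and $4\alpha/k$.
\end{theorem}
\begin{proof}
For the converse, take $U_{\alpha,k+\alpha}$. Listing first the private partners, then the larger side of the core and finally the smaller side shows that it is $\alpha$-degenerate. Its maximum matchings have $k+2\alpha$ pairs, whereas Proposition \ref{prop:unbalanced} gives $\sigma_k\leq k+\alpha$.

For the algorithm, put $c=k-\alpha+1$, so that $c\geq\alpha$. Compute an order witnessing the degeneracy by repeatedly removing an agent of minimum degree, and process the agents in this order. When $v$ is processed, call an earlier neighbour \emph{available} if $v$ is still on that neighbour's list. If fewer than $c$ neighbours are available, do nothing. Otherwise, call $v$ \emph{capped} and let $B_v$ consist of its $c$ favourite available neighbours. Remove from the list of $v$ everyone ranked below the worst member of $B_v$, and leave all other lists unchanged. At the end, let $H$ be the set of edges whose ends are still on each other's lists.

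\begin{claim}\label{claim:capped}
Every matching $M\subseteq H$ that matches all capped agents is $k$-almost-stable in $I$.
\end{claim}
\begin{proof}[Proof of Claim \ref{claim:capped}]
\renewcommand{\qedsymbol}{$\blacksquare$}
An edge outside $H$ was removed by a capped agent. That agent prefers its partner in $M$, so the edge does not block. In $H$, every agent has at most $\alpha$ later neighbours. An uncapped agent has at most $c-1$ earlier neighbours in $H$, and hence at most $k$ in total. The earlier neighbours of a capped agent $v$ in $H$ are exactly the $c$ members of $B_v$. So $v$ has at most $k+1$ neighbours in $H$, and one of them is its partner.
\end{proof}

Let $C$ be the set of capped agents, let $M^*$ be a maximum matching, and let $M_0$ consist of the pairs of $M^*$ that avoid $C$. Then $M_0\subseteq H$, and $q=|C|+|M_0|$ is at least $\nu(I)$. Put $Z=C\cup V(M_0)$, so that $|Z|\leq2q$.

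Form an auxiliary bipartite graph between $C$ and a copy of $A$ by joining each $v\in C$ to $B_v$, and give every edge weight $1/c$. Each $v\in C$ has total weight one. Each agent lies in $B_v$ for at most $\alpha$ agents $v$, so its copy has total weight at most $\alpha/c\leq1$. We thus have a fractional matching that covers $C$ and puts weight at most $\alpha|Z|/c$ on the copy of $Z$. The bipartite matching polytope is integral, so a minimum-cost matching computation yields an injection $p:C\to A$ with $p(v)\in B_v$ for all $v\in C$ and
\[
|p(C)\cap Z|\leq\alpha|Z|/c\leq2\alpha q/c.
\]

Scan $C$ from the last agent to the first, and match $v$ to $p(v)$ whenever $v$ is still unmatched. At that moment $p(v)$ is unmatched too, because it is earlier than $v$ and $p$ is injective. Then add every pair of $M_0$ whose agents are both unmatched. The resulting matching $M\subseteq H$ matches all of $C$, so it is $k$-almost-stable by Claim \ref{claim:capped}.

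There were $q$ candidate pairs, namely the pairs $\{v,p(v)\}$ and the pairs of $M_0$. A pair $\{v,p(v)\}$ is left out only if $v\in p(C)$, and a pair of $M_0$ is left out only if it meets $p(C)$. This charges different omitted pairs to different agents of $p(C)\cap Z$. Hence $|M|\geq(1-2\alpha/c)q$. If $1-2\alpha/c\geq0$, the stated bound follows from $q\geq\nu(I)$, and otherwise the bound is trivial.

Finally, $k\geq2\alpha$ implies $k+2\alpha\leq2k$ and $k-\alpha+1\geq k/2$, which gives the last statement.
\end{proof}

Planar graphs are $5$-degenerate, so every {\sc sri} instance with a planar acceptability graph has a $9$-almost-stable matching, whatever the lengths of its lists.

\section{Conclusion}\label{sec:conclusion}

We have determined how much size a per-agent budget of blocking pairs can guarantee in {\sc smi}: up to rounding in terms of the maximum matching size, and up to a vanishing error in terms of the list length. In both cases the guarantee does not improve on that of a stable matching until the budget passes a linear threshold. On $\alpha$-degenerate instances, by contrast, a budget of $O(\alpha/\varepsilon)$ suffices for a $(1-\varepsilon)$ fraction. Table \ref{table:results} summarises the bounds.

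\begin{table}[tbh]
\centering
\small
\renewcommand{\arraystretch}{1.35}
\caption{The fraction of a maximum matching that $k$-almost-stable matchings can guarantee.}
\begin{tabular}{l l l l}
\toprule
Instances & Range of $k$ & Worst-case fraction & Theorem\\
\midrule
{\sc smi}, $\nu(I)=N$ & $0\leq k\leq N$ & $\max\{\frac12,\min\{\frac{2k}N,\frac{N+k}{2N}\}\}\pm\frac1{2N}$ & \ref{thm:N}\\
{\sc smi}, list length $\leq d$ & $0\leq k<d/2$ & exactly $\frac12$ (for $d\geq2$) & \ref{thm:d}\\
{\sc smi} or {\sc sri}, list length $\leq d$ & $d/2\leq k<d$ & $\frac kd\pm O(\sqrt{\log d/d})$ & \ref{thm:d}\\
{\sc smi} or {\sc sri}, $\alpha$-degenerate & $k\geq2\alpha$ & $1-\Theta(\alpha/k)$ & \ref{thm:alpha}\\
\bottomrule
\end{tabular}
\label{table:results}
\end{table}

We leave the following questions open.
\begin{enumerate}
\item When $N+k$ is odd and $k>N/3$, Theorem \ref{thm:N} allows two consecutive values of $f(N,k)$. Which is correct?
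\item What is the true order of the error term in Theorem \ref{thm:d}? In particular, is $g(d,k)>1/2$ already for $k=\lceil d/2\rceil$?
\item As $k/\alpha\to\infty$, the two bounds on the loss in Theorem \ref{thm:alpha} differ by a factor of two. What is the right constant?
\end{enumerate}

\end{document}
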